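# Random Penalties Make ℓ1-Regularized Models Sparse on Every Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Random Features algorithm relies on $\ell_1$-regularization to keep its model small. With equal penalties this can fail: the minimizer may keep every feature drawn when one would suffice. We show that multiplying each penalty by an independent Weibull variable repairs the failure on every dictionary. With high probability, one draw of the penalties bounds the support of the exact minimizer by a scale-sensitive dimension of the dictionary. The bound holds in any norm and for all targets at once, and needs no incoherence, eigenvalue or noise assumption. Over the $\ell_1$ ball it is optimal up to logarithmic factors, for every dictionary and among all selection methods. For kernel machines no logarithm is lost: from $O(1/\epsilon)$ random features, one convex program reaches the kernel objective within $\epsilon$ and keeps a number of features of the order of the effective dimension, without leverage scores.

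## 1 Introduction

Random Features [2] replace a kernel machine by a linear model on $D$ sampled basis functions. High precision requires large $D$, and every basis function must be evaluated at prediction time. Yen, Lin, Lin, Ravikumar and Dhillon [1] therefore added an $\ell_1$ penalty, aiming at a model whose size grows linearly neither with $D$ nor with the sample size $N$. They proved that $O(1/\epsilon)$ draws give precision $\epsilon$. Their evidence on model size was experimental.

The missing guarantee is a basic question about $\ell_1$-regularization: how many non-zero weights does the minimizer have? The general bound is $N+1$ [3]. Smaller bounds rely on eigenvalue or restricted isometry conditions [4, 5], which a large pool of correlated features violates, or on Gaussian label noise [6]. Small models can be built by other procedures, such as leverage score sampling [7, 8], spectral sparsification [9, 10], orthogonal greedy selection [11] and discrepancy rounding [12]. These procedures control the number of terms by construction, and their analyses do not bound the support of an $\ell_1$ minimizer.

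In this paper, we show that the minimizer itself is sparse once its penalties are random. The penalties are drawn without looking at the features or the data. We obtain three guarantees.

- **Every dictionary and norm.** The support is bounded in terms of the number of features that are linearly independent at the required precision. One draw of the penalties serves all targets and the whole regularization path down to that precision (Theorem 2). No selection method does better over the $\ell_1$ ball, up to logarithms (Proposition 1).
- **Kernel machines.** The support is at most a constant times the effective dimension, for every kernel and every feature distribution (Theorem 3). This order is optimal. Leverage score sampling needs an additional logarithmic factor [7].
- **The ordinary Lasso.** Changing each penalty by a factor of at most $1+\delta$ makes the model size independent of $N$ and polylogarithmic in $D$ (Theorem 4).

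Random penalties appear in the randomized Lasso of [13], where the aim is consistent variable selection. Exponential variables have been used to perturb linear programs [14] and to embed norms into $\ell_\infty$ [15]. Our proof draws on the link between coordinate projections and shattering [16], on a disambiguation argument from [17], and on the averaging idea of PAC-Bayesian analysis [18]. To our knowledge, none of these works bounds the support of the minimizer on a general dictionary.

## 2 Problem Setup

We are given data $\{(x_n,y_n)\}_{n=1}^N$ and features $\phi_1,\dots,\phi_D$, with $D\ge3$. Write $\Phi w=\sum_j w_j\phi_j$ and

$$Loss(w)=\frac1N\sum_{n=1}^N L(\Phi w(x_n),y_n).$$

Unless stated otherwise, $L\ge0$ is convex with $\beta$-Lipschitz derivative. We write $\|\cdot\|_N$ for the empirical $L_2$ norm and $\|w\|_0$ for the number of non-zero weights. When $|\phi_j|\le B$, we put $\gamma=\beta B^2$. On the features drawn, the objective of [1] is

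$$F(w)=\lambda\|w\|_1+Loss(w).\tag{1}$$

The letters $C,C_0,C_1$ denote absolute constants.

### 2.1 Dictionary and Dimension

Fix any seminorm $\|\cdot\|$ on the span of the features, such as $\|\cdot\|_N$, a population norm or the supremum norm. For $t>0$, define

$$\dim(t)=\max\big\{|T| : \|\Phi v\|\ge t\|v\|_1\text{ for all }v\text{ supported on }T\big\}.\tag{2}$$

This is non-increasing in $t$ and never exceeds the rank of the dictionary. The set

$$G=\{g\in\mathbb R^D:\langle g,v\rangle\le\|\Phi v\|\text{ for all }v\}$$

is compact, convex and symmetric, with support function $v\mapsto\|\Phi v\|$. Let $P_T$ be the projection onto the coordinates in $T$. Then $T$ satisfies the condition in (2) exactly when $P_TG\supseteq[-t,t]^T$. Thus $\dim(t)$ is the fat-shattering dimension of $G$.

**Lemma 1.**

*(a) Let $\psi_1,\dots,\psi_D$ have norm at most $\sigma$ in a Hilbert space $H$. If $\|\Phi v\|\le\|\sum_jv_j\psi_j\|_H$ for all $v$ in a subspace of codimension at most $k$, then $\dim(t)\le2k+\sigma^2/t^2$.*

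*(b) Adding the absolute value of a linear functional to the seminorm increases $\dim(t)$ to at most $2\dim(t)+1$.*

*(c) If $\{\Phi w:\|w\|_1\le1\}$ is covered by $2^k$ balls of radius $r$, then $\dim(4r)\le k$.*

In the norm $\|\cdot\|_N$, part (a) gives $\dim(t)\le B^2/t^2$ for bounded features. For binary features of VC dimension $V$, such as perceptrons, part (c) and the entropy bound for convex hulls [20, Section 2.6] give $\dim(t)=O_V(t^{-2V/(V+1)})$. Neither bound depends on $N$ or $D$.

### 2.2 Equal Penalties and Dense Solutions

A small dimension does not make the minimizer of (1) sparse. Let $u_0,\dots,u_D$ be $\pm1$-valued and orthonormal in $\|\cdot\|_N$. Take $\phi_j=u_0+au_j$ with $a>0$ small, labels $y=u_0$, the square loss and $0<\lambda<1$. Then

$$F(w)=\lambda\|w\|_1+\tfrac12\Big(1-\sum_jw_j\Big)^2+\tfrac{a^2}2\|w\|_2^2 .$$

The unique minimizer is $w_j=(1-\lambda)/(D+a^2)$ for all $j$. The same calculation applies to every subset of the features, so the algorithm of [1] keeps every distinct feature it draws. Yet one feature comes within $a^2/2$ of the optimum, and $\dim(t)\le1$ for $t\ge a$.

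## 3 Sparse Random Features with Random Penalties

Fix $q\ge1$ and a probability vector $\pi$ with positive entries. Let $E_1,\dots,E_D$ be independent standard exponential variables, and set

$$c_j=(E_j/\pi_j)^{1/q}.\tag{3}$$

For a convex set $\mathcal C\subseteq\mathbb R^D$, we study the program

$$\min_{w\in\mathcal C}\ \sum_j c_j|w_j|.\tag{4}$$

A minimizer $\hat w$ of the penalized objective

$$\lambda\sum_jc_j|w_j|+Loss(w)\tag{5}$$

solves (4) with $\mathcal C=\{w:Loss(w)\le Loss(\hat w)\}$. The algorithm always uses uniform $\pi$. Other choices arise only in the analysis.

---

**Algorithm 1** Sparse Random Features with Random Penalties

1. Draw $\phi_1,\dots,\phi_D$ from the feature distribution.
2. Draw the penalties $c_j=(DE_j)^{1/q}$.
3. Minimize (5), decreasing $\lambda$ until the loss reaches the desired level.
4. Return the features with non-zero weight.

---

We measure gradients and weights by the dual pair of norms

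$$|g|_q=\Big(\sum_j\pi_j|g_j|^q\Big)^{1/q},\qquad |w|_*=\max_{|g|_q\le1}\langle g,w\rangle .$$

For uniform $\pi$ and $q=2$, $|w|_*^2=D\|w\|_2^2$ is the regularizer of ordinary Random Features. For uniform $\pi$ and $q\ge\ln D$, we have $|w|_*\le e\|w\|_1$.

### 3.1 Sparsity Analysis

A feature can have non-zero weight only if its dual constraint $|g_j|\le c_j$ is tight. We first bound the number of tight constraints uniformly over dual vectors, and then deduce the bound on model size. Proofs of the lemmas and propositions are in the appendix.

The first step removes a few coordinates so that the dimension of what remains decays with the scale. All cubes are axis-parallel.

**Lemma 2.** *For every $\tau>0$ there is a set $J$ of size $m\le13\dim(\tau/8)$ with the following properties. The set $P_JG$ has non-empty interior in $\mathbb R^J$. Moreover, let $G_0=\{g\in G:P_Jg=0\}$. If $P_TG_0$ contains a cube of side $6\kappa\tau$ with $\kappa\ge1$, then $|T|\le m/\kappa$.*

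Let $\eta$ be a Poisson process on $\{1,\dots,D\}\times(0,\infty)$ with rate $\pi_j$ on the $j$-th line. We realize (3) by taking $c_j^q$ to be the first point on that line. For $f\in\mathbb R^D$ and $a>0$, put

$$n_a(f)=\#\{(j,s)\in\eta:f_j>(as)^{1/q}\}.$$

This count has mean $|f_+|_q^q/a$, where $f_+$ is the positive part of $f$. The next lemma compares counts with means on a translate of $G_0$.

**Lemma 3.** *Let $t,M>0$ and $\rho=M^{1/q}$. Take $J,m,G_0$ from Lemma 2 with $\tau=t/(28800q)$. For any fixed translate $\mathcal F$ of $(3\rho/t)G_0$, each of*

$$Z^-=\sup_{f\in\mathcal F}\,(3/2)^{|f_+|_q^q/4}\,2^{-n_2(f)},\qquad Z^+=\sup_{f\in\mathcal F}\,(3/2)^{n_{1/2}(f)}\,2^{-4|f_+|_q^q}$$

*has expectation at most $\exp(0.02M+C_0q^3m)$.*

**Theorem 1** (Tight Constraints). *Let $t,M>0$ satisfy*

$$M\ge Cq^3\dim\big(t/(Cq)\big),\tag{6}$$

*and put $\rho=M^{1/q}$. With probability at least $1-2e^{-M/200}$, every $g$ such that*

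$$|g_j|\le c_j\ \text{ for all }j,\qquad g\in\frac{\max(\rho,|g|_q)}{t}\,G\tag{7}$$

*has $|g_j|=c_j$ for at most $15M$ indices.*

*Proof.* Take $J,m,G_0$ as in Lemma 3, and set

$$\xi=\frac1{200q},\qquad K=\frac\rho tG\cap\{g:|g|_q\le\rho\},\qquad A=P_JK .$$

Since $K$ contains a positive multiple of $G$, the convex set $A$ has non-empty interior. For $u\in A$, let $z(u)$ be the point of least Euclidean norm in $K$ with $P_Jz(u)=u$. Averages over $A$ refer to the uniform distribution. If $J=\emptyset$, then $A$ is a single point.

*The event.* For $b\in A$, let $Z^\pm(b)$ be the variables of Lemma 3 for the translate

$$\mathcal F(b)=(1+\xi)z(b)+(3\rho/t)G_0 .$$

Also let

$$\nu(u)=\#\{(j,s)\in\eta:s\le|2q\xi z_j(u)|^q\}.$$

This is a Poisson variable with mean at most $(2q\xi)^qM\le0.01M$. Define

$$U^\pm=\operatorname{avg}_{b\in A}Z^\pm(b),\qquad W=\operatorname{avg}_{u\in A}2^{\nu(u)} .$$

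Then $\mathbb EU^\pm\le e^{0.02M+C_0q^3m}$ and $\mathbb EW\le e^{0.01M}$. We work on the event that, for both signs,

$$(1+1/\xi)^m\,U^\pm W<e^{0.05M}.\tag{8}$$

Apply Markov's inequality to the square root of the left side, and then Cauchy–Schwarz. Each of the two inequalities fails with probability at most $\exp(-0.01M+C_1q^3m)$. By (6) and Lemma 2, this is at most $e^{-M/200}$ when $C$ is large enough.

*An averaging principle.* For $g\in K$ and $u\in A$, put

$$f_u=g+\xi z(u),\qquad b_u=\frac{P_Jg+\xi u}{1+\xi}\in A .$$

The vector $f_u-(1+\xi)z(b_u)$ vanishes on $J$ and lies in $2(1+\xi)K\subseteq(3\rho/t)G$. Hence $f_u\in\mathcal F(b_u)$. The map $u\mapsto b_u$ scales volume by $(1+1/\xi)^{-m}$, so

$$\operatorname{avg}_uZ^\pm(b_u)\le(1+1/\xi)^mU^\pm .$$

Taking square roots, averaging over $u$, and using Cauchy–Schwarz and (8), we find for any number $X\ge0$ and either sign that

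$$X\le Z^\pm(b_u)\,2^{\nu(u)}\ \text{ for all }u\in A\quad\Longrightarrow\quad X<e^{0.05M}.\tag{9}$$

We will also use that $2^{1/q}-1$ and $1-2^{-1/q}$ are both at least $1/(2q)$.

*Every $g$ satisfying (7) lies in $K$.* Suppose that $|g|_q\ge\rho$. Replace $g$ by $\pm\rho g/|g|_q$, with the sign chosen so that $|g_+|_q^q\ge M/2$. The new vector lies in $K$ and still satisfies $|g_j|\le c_j$. Since $|g_+|_q\ge\rho/2$,

$$|(f_u)_+|_q^q\ge\big(|g_+|_q-\xi\rho\big)^q\ge(1-2\xi)^q\,\frac M2\ge0.99\,\frac M2 .$$

Every point $(j,s)\in\eta$ has $g_j\le c_j\le s^{1/q}$. If the point is counted in $n_2(f_u)$, then $\xi z_j(u)>s^{1/q}/(2q)$, so it is counted in $\nu(u)$. Thus $n_2(f_u)\le\nu(u)$. The premise of (9) therefore holds for $Z^-$ with $X=(3/2)^{0.99M/8}$. This exceeds $e^{0.05M}$, a contradiction. Hence $|g|_q<\rho$, and (7) gives $g\in K$.

*Every $g\in K$ has few tight constraints.* Let $n$ be the number of indices with $g_j=c_j$. Each gives a point $(j,s)\in\eta$ with $g_j=s^{1/q}$. Either this point is counted in $n_{1/2}(f_u)$, or $\xi|z_j(u)|\ge(1-2^{-1/q})s^{1/q}$ and it is counted in $\nu(u)$. So $n\le n_{1/2}(f_u)+\nu(u)$. Moreover,

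$$|f_u|_q^q\le(1+\xi)^qM\le1.01M .$$

The premise of (9) therefore holds for $Z^+$ with $X=(3/2)^n2^{-4.04M}$. This gives $n<7.1M$. The same argument for $-g$ completes the proof. □

**Theorem 2** (Model Size). *Assume (6). With probability at least $1-2e^{-M/200}$, the following holds simultaneously for all vectors $w^{ref}$ and all convex sets*

$$\mathcal C\supseteq\big\{w:\|\Phi(w-w^{ref})\|\le t\,|w^{ref}|_*\big\}.$$

*Every minimizer $\hat w$ of (4) satisfies $\|\hat w\|_0\le15M$.*

*Proof.* Work on the event of Theorem 1. If $w^{ref}=0$, then $\hat w=0$. Otherwise, optimality provides a subgradient $g$ of the objective at $\hat w$ such that

$$\langle g,w\rangle\ge\langle g,\hat w\rangle=\sum_jc_j|\hat w_j|\ge0\quad\text{for all }w\in\mathcal C .$$

It satisfies $|g_j|\le c_j$, with equality wherever $\hat w_j\ne0$. For any $v$ with $\|\Phi v\|\le t|w^{ref}|_*$, take $w=w^{ref}-v$ to get

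$$\langle g,v\rangle\le\langle g,w^{ref}\rangle\le|g|_q\,|w^{ref}|_* .$$

Hence $g\in(|g|_q/t)G$. Thus $g$ satisfies (7), and Theorem 1 applies. □

The set $\mathcal C$ may be chosen after the penalties are seen. In particular, one draw controls a whole regularization path.

**Corollary 1** (Regularization Path). *Take the norm $\|\cdot\|_N$ and the square loss. On the event of Theorem 2, for all labels $y$ and all $\lambda>0$, every minimizer $\hat w$ of (5) with $\|\hat w\|_0>15M$ satisfies*

$$\|y-\Phi\hat w\|_N<\|y-\Phi w\|_N+t|w|_*\quad\text{for all }w .$$

Indeed, if the inequality failed for some $w$, the set $\{Loss\le Loss(\hat w)\}$ would contain the ball in Theorem 2 with $w^{ref}=w$.

Now take uniform $\pi$ and $q=\ln D$, in any norm. Theorem 2 shows that a single weighted $\ell_1$ norm approximates every $\Phi w$ with $\|w\|_1\le1$ to precision $t$, using

$$O\Big(\log^3D\cdot\big(1+\dim(t/(C\log D))\big)\Big)$$

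features. For every dictionary, this is optimal up to logarithmic factors in size and precision.

**Proposition 1** (Lower Bound). *Let $\|\phi_j\|\le B$ and $t\le B$. Suppose every $\Phi w$ with $\|w\|_1\le1$ is within distance $t$ of a linear combination of $k$ features. Then*

$$k\ge\frac{\dim(8t)}{8\ln(3DB/t)} .$$

### 3.2 Relation to the Kernel Method

For kernel machines, the choice $q=2$ removes all logarithms. Let $\hat K$ be the $N\times N$ matrix with entries $\frac1{ND}\sum_j\phi_j(x_n)\phi_j(x_{n'})$. Define the effective dimension and the optimal Random Features objective by

$$\hat d(s)=\operatorname{tr}\hat K(\hat K+sI)^{-1},\qquad \hat F_\mu=\min_w\Big\{\frac\mu2D\|w\|_2^2+Loss(w)\Big\}.$$

**Theorem 3** (Effective Dimension). *Fix the features, the data, $\mu>0$ and $\zeta\in(0,1/2)$. With probability at least $1-\zeta$, for every level $\ell\ge\hat F_\mu$, every solution of*

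$$\min_w\ \sum_j\sqrt{E_j}\,|w_j|\quad\text{subject to}\quad Loss(w)\le\ell\tag{10}$$

*has at most $C\big(\hat d(\mu/\beta)+\ln(1/\zeta)\big)$ non-zero weights.*

*Proof.* Let $w^{ref}$ attain $\hat F_\mu$, and put $R=\sqrt D\|w^{ref}\|_2$. If $R=0$, the solution of (10) is zero. Otherwise set $s=\mu/\beta$ and $t=\sqrt{s/2}$, and use the seminorm

$$\|\Phi v\|=\|\Phi v\|_N+\frac{4t}{\mu R}\,\big|\langle\nabla Loss(w^{ref}),v\rangle\big| .$$

If $\|\Phi v\|\le tR$, smoothness gives

$$Loss(w^{ref}+v)\le Loss(w^{ref})+\frac{\mu R^2}4+\frac{\beta t^2R^2}2=\hat F_\mu .$$

So the feasible set of (10) contains the ball required by Theorem 2.

Identify each feature with its values on the sample. Let $V$ be the span of the eigenvectors of $\hat K$ with eigenvalue above $s$, and let $k$ be its dimension. Let $\psi_j$ be the component of $\phi_j$ orthogonal to $V$. Then $\sigma^2=\frac1D\sum_j\|\psi_j\|_N^2$ is the sum of the remaining eigenvalues, so

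$$k+\sigma^2/s\le2\hat d(s).$$

We now change variables. Put

$$b_j^2=\frac{\|\psi_j\|_N^2+s}{\sigma^2+s},\qquad \pi_j=\frac{b_j^2}D ,$$

and use the features $\phi_j/b_j$ with weights $b_jw_j$. Predictions are unchanged. With $q=2$, the objective (4) becomes $\sqrt D\sum_j\sqrt{E_j}|w_j|$, and the reference solution still has dual norm $R$. Thus (10) is an instance of (4) for the rescaled dictionary.

The rescaled residuals satisfy $\|\psi_j/b_j\|_N^2\le\sigma^2+s$. The gradient term and the component in $V$ vanish on a subspace of codimension at most $k+1$. Lemma 1(a) gives

$$\dim\big(t/(2C)\big)\le2(k+1)+\frac{4C^2(\sigma^2+s)}{t^2}=O\big(1+\hat d(s)\big).$$

Apply Theorem 2 with $M$ a large constant times $\hat d(s)+\ln(1/\zeta)$. □

The factors $b_j$ play the role of importance weights, but the algorithm never computes them.

Suppose now that the features are independent copies of $\phi_h$, with $|\phi_h|\le B$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathbb E[\phi_h(x)\phi_h(x')]$. Let $d(s)$ be the effective dimension of the exact normalized kernel matrix $\mathbb E\hat K$.

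**Corollary 2** (Approximation Guarantee). *For every $D$ and every $f\in\mathcal H$, a solution $\hat w$ of (10) at level $\ell=\hat F_\mu$ satisfies*

$$\mathbb E\,Loss(\hat w)\le\frac\mu2\|f\|_{\mathcal H}^2+\frac1N\sum_nL(f(x_n),y_n)+\frac{\gamma\|f\|_{\mathcal H}^2}{2D},\qquad \mathbb E\|\hat w\|_0\le C\big(1+d(\mu/\beta)\big).$$

Taking $f$ to be the exact kernel solution recovers the $O(1/\epsilon)$ draws of [1]. The bound on model size does not grow when more features are drawn.

The order in Theorem 3 cannot be improved. Take orthogonal features of equal norm, the square loss, and $y$ proportional to their sum with $\|y\|_N=1$. Then $\hat F_\mu=\frac12(1-\hat d(\mu)/D)$. Any $k$ features have loss at least $\frac12(1-k/D)$, so reaching $\hat F_\mu$ requires $k\ge\hat d(\mu)$.

### 3.3 Relation to the Lasso and the Boosting Method

Orthogonal greedy selection, a fully corrective form of Boosting, has an error bounded by the entropy numbers of the convex hull of the dictionary [11]. By Lemma 1(c) and Corollary 1, the $\ell_1$ path with random penalties has the same trade-off between error and size, up to logarithms.

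For large $q$ the penalties are nearly equal. We then obtain a sparse solution of (1) at its original value of $\lambda$.

**Theorem 4** (Nearly Equal Penalties). *Let $w^*\ne0$ minimize (1), and let $\delta\in(0,1]$. Put*

$$q=\frac{3\ln D}{\ln(1+\delta)},\qquad \lambda_j=\lambda(D^2E_j)^{1/q},\qquad t=\sqrt{\frac{\lambda}{\beta\delta\|w^*\|_1}} .$$

*With probability at least $1-4/D$, all $\lambda_j$ lie in $[\lambda,(1+\delta)\lambda]$, and every minimizer $\hat w$ of $\sum_j\lambda_j|w_j|+Loss(w)$ satisfies*

$$F(\hat w)\le F(w^*)+\delta\lambda\|w^*\|_1,\qquad \|\hat w\|_0\le Cq^3\big(1+\dim(t/(Cq))\big).$$

*Here the dimension is taken in $\|\cdot\|_N$. For features bounded by $B$, the size is $O(q^3+q^5\delta\gamma\|w^*\|_1/\lambda)$.*

*Proof.* With probability at least $1-2/D$, all $E_j$ lie in $[D^{-2},D]$. This gives the range of $\lambda_j$. Comparing the weighted objective at $\hat w$ and $w^*$ gives the bound on $F(\hat w)$.

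Let $\hat r$ and $r^*$ be the vectors of negative loss derivatives at the two solutions. Put $\hat g_j=\langle\hat r,\phi_j\rangle_N$ and $g_j^*=\langle r^*,\phi_j\rangle_N$. The optimality conditions give

$$\langle g^*,\hat w\rangle\le\lambda\|\hat w\|_1\le\langle\hat g,\hat w\rangle,\qquad \langle\hat g-g^*,w^*\rangle\le\delta\lambda\|w^*\|_1 .$$

Since $L'$ is non-decreasing and $\beta$-Lipschitz,

$$\|\hat r-r^*\|_N^2\le\beta\langle g^*-\hat g,\hat w-w^*\rangle\le\beta\delta\lambda\|w^*\|_1=\lambda^2/t^2 .$$

For uniform $\pi$ we have $\lambda_j=\lambda D^{1/q}c_j$. So $g=\hat g/(\lambda D^{1/q})$ satisfies $|g_j|\le c_j$, with equality on the support of $\hat w$. For all $v$,

$$\langle g,v\rangle\le\frac1t\Big(\|\Phi v\|_N+\frac t\lambda|\langle g^*,v\rangle|\Big).$$

The expression in parentheses is a seminorm that does not depend on the penalties. For this seminorm, $g$ satisfies (7) whenever $M\ge1$. Apply Lemma 1(b) and Theorem 1, with $M$ a large constant times $q^3(1+\dim(t/(Cq)))$. This makes $M\ge200\ln D$, which gives the stated probability. The last claim follows from Lemma 1(a). □

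These theorems concern exact minimizers over the features drawn. The algorithm of [1] instead makes one pass and permanently discards zero weights. For that algorithm we prove a weaker bound, which is still independent of $N$ and polylogarithmic in $D$.

**Proposition 2** (One Pass). *Let $|\phi_h|\le B$. Run the algorithm of [1] for $D$ steps with one feature per step, using the penalties $\lambda_j$ of Theorem 4. Keep the current solution whenever it remains optimal. The expected number of features that ever receive non-zero weight is at most $1+16q^2\gamma\,Loss(0)/\lambda^2$.*

We do not know whether the one-pass algorithm attains the bounds of Theorems 3 and 4. We have not optimized the constants or the powers of $q$.

# Appendix

## A Proof of Lemma 1

(a) Let $T$ satisfy the condition in (2), with $|T|=n$. Let $P$ be the orthogonal projection of $\mathbb R^T$ onto its intersection with the given subspace. Put $v=P\varepsilon$, where $\varepsilon$ is a uniform sign vector. Then

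$$\mathbb E\|v\|_1\ge\mathbb E\langle v,\varepsilon\rangle=\operatorname{tr}P\ge n-k,\qquad \mathbb E\Big\|\sum_jv_j\psi_j\Big\|_H^2\le n\sigma^2 .$$

Hence $n-k\le(\sigma/t)\sqrt n\le n/2+\sigma^2/(2t^2)$, which gives the claim.

(b) A set of size $2\dim(t)+2$ splits into two sets of size $\dim(t)+1$. Each supports a vector $v$ with $\|\Phi v\|<t\|v\|_1$. Some non-zero combination of the two vectors annihilates the functional. Their supports are disjoint, so the combination satisfies the same strict inequality.

(c) If $T$ satisfies the condition in (2) with $t=4r$, the unit $\ell_1$ ball of $\mathbb R^T$ is covered by $2^k$ sets of $\ell_1$-diameter at most $1/2$. Each lies in a ball of radius $1/2$. Comparing volumes gives $2^{k-|T|}\ge1$. □

## B Proof of Lemma 2

Choose $J$ to maximize $\operatorname{vol}(P_JG)/\tau^{|J|}$, where the empty set has value 1. The maximum is positive, so $P_JG$ has non-empty interior.

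*The size of $J$.* Put $S=P_JG/\tau$ and $Q=[-\frac14,\frac14]^J$. Maximality gives $\operatorname{vol}(P_TS)\le\operatorname{vol}(S)$ for every $T\subseteq J$. Adding the edges of $Q$ to $S$ one at a time yields

$$\operatorname{vol}(S+Q)=\sum_{T\subseteq J}2^{-(m-|T|)}\operatorname{vol}(P_TS)\le(3/2)^m\operatorname{vol}(S).$$

The function $x\mapsto\operatorname{vol}(S\cap(x+Q))$ is supported on $S+Q$ and has integral $\operatorname{vol}(S)\operatorname{vol}(Q)$. So $S$ fills at least a fraction $(2/3)^m$ of some translate of $Q$. Up to a null set, that cube is partitioned into translates of $\{0,\frac14\}^J$. One of them has at least $(4/3)^m$ points in $S$.

By the Sauer–Shelah lemma, these points shatter a set of $v$ coordinates with

$$(4/3)^m\le\sum_{i\le v}\binom mi\le9^v(10/9)^m .$$

Hence $m\le13v$. The projection of $S$ onto these coordinates contains a cube of side $1/4$. Being convex and symmetric, it also contains $[-\frac18,\frac18]^v$. Therefore $v\le\dim(\tau/8)$.

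*The section.* The Rogers–Shephard inequality [19] states that a convex body $H\subset\mathbb R^m\times\mathbb R^v$ containing the origin satisfies

$$\operatorname{vol}_m(P_{\mathbb R^m}H)\,\operatorname{vol}_v\big(H\cap(\{0\}\times\mathbb R^v)\big)\le\binom{m+v}v\operatorname{vol}_{m+v}(H).$$

Suppose $P_TG_0$ contains a cube of side $6\kappa\tau$, with $v=|T|\ge1$. Then $T$ is disjoint from $J$. Apply the inequality to $H=P_{J\cup T}G$, whose projection is $P_JG$ and whose section is $P_TG_0$. By maximality of $J$,

$$(6\kappa\tau)^v\le\binom{m+v}v\tau^v\le\big(3(1+m/v)\tau\big)^v .$$

Thus $m/v\ge2\kappa-1\ge\kappa$. □

## C Proof of Lemma 3

**Step 1: completing partial labelings.** This argument is from [17]. A partial labeling of $n$ points gives each point the label 0, the label 1, or no label. A family of partial labelings shatters a set if every binary labeling of that set occurs in the family.

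*Claim.* Suppose a non-empty family shatters no set of more than $v$ points, and let $l\ge1$. Then there are at most

$$\exp\big((l+1)2^{-l}n+l^2v\big)\tag{11}$$

full labelings such that each member of the family extends to one of them.

Let $S(\mathcal P)$ be the number of sets shattered by a family $\mathcal P$. For a given point, let $\mathcal P_0$ and $\mathcal P_1$ be the subfamilies that label it 0 and 1. Then

$$S(\mathcal P_0)+S(\mathcal P_1)\le S(\mathcal P).$$

Indeed, neither subfamily shatters a set containing the point, and a set shattered by both remains shattered by $\mathcal P$ when the point is added.

To extend a given member, scan the points in a fixed order, starting with the whole family. At each point, predict the label whose subfamily has the larger $S$, breaking ties in a fixed way. If the member has the opposite label, output that label and pass to the corresponding subfamily. Otherwise output the prediction and keep the current family.

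The member always remains in the current family, and each correction at least halves $S$. So there are at most $\log_2S(\mathcal P)$ corrections, and their positions determine the output. For real $r\ge0$,

$$\sum_{i\le r}\binom ni\le2^{lr}\exp(2^{-l}n).$$

With $r=v$, this bounds $S(\mathcal P)$. With $r=\log_2S(\mathcal P)$, it bounds the number of outputs by $S(\mathcal P)^l\exp(2^{-l}n)$. Together these give (11).

**Step 2: symmetrization.** Let $\eta'$ be an independent copy of $\eta$, with counts $n'_a$. It suffices to prove, for $a\in\{1/4,2\}$, that

$$\mathbb E\sup_{f\in\mathcal F}\,(3/2)^{n'_{2a}(f)}\,2^{-n_a(f)}\le\exp(0.02M+C_0q^3m).\tag{12}$$

For $a=2$, Jensen's inequality in $\eta'$ then bounds $\mathbb EZ^-$. For $a=1/4$, Jensen's inequality in $\eta$ bounds $\mathbb EZ^+$.

Condition on $\omega=\eta\cup\eta'$. Each $f\in\mathcal F$ defines a partial labeling of $\omega$. The point $(j,s)$ has label 1 if $f_j>(2as)^{1/q}$, and label 0 if $f_j\le(as)^{1/q}$. Let $\mathcal A$ be a family of full labelings, depending only on $\omega$, that contains an extension of each of these. Identify a full labeling with its set $I$ of ones. The supremum in (12) is at most

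$$\sum_{I\in\mathcal A}(3/2)^{|I\cap\eta'|}(1/2)^{|I\cap\eta|}.$$

Given $\omega$, its points belong to $\eta$ or $\eta'$ independently with equal probability. Each summand therefore has conditional mean 1. It remains to bound $\mathbb E|\mathcal A|$.

**Step 3: counting by scale.** Put $s_0=M/200$. On the points with $s<s_0$, allow all labelings. The number of such points is Poisson with mean $2s_0$, so they contribute a factor with expectation $e^{2s_0}$.

For $i\ge0$, let block $i$ consist of the points with $2^is_0\le s<2^{i+1}s_0$. Its size is Poisson with mean $2^{i+1}s_0$. Since $\mathcal F$ is bounded, all blocks beyond a deterministic index carry only the label 0.

Suppose the points $(j_1,s_1),\dots,(j_v,s_v)$ of block $i$ are shattered. The image of $\mathcal F$ under $f\mapsto(f_{j_1},\dots,f_{j_v})$ is compact and convex. It contains the box

$$\prod_{r=1}^v\big[(as_r)^{1/q},(2as_r)^{1/q}\big],$$

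because in any direction, the labeling given by the signs of that direction produces a point at least as extreme as every point of the box. In particular, the indices $j_r$ are distinct. Each side of the box has length at least

$$\frac{(a2^is_0)^{1/q}}{2q}\ge\frac{2^{i/q}\rho}{1600q}.$$

Dividing by $3\rho/t$, we see that a coordinate projection of $G_0$ contains a $v$-dimensional cube of side $6\cdot2^{i/q}\tau$. Lemma 2 gives $v\le m2^{-i/q}$.

Apply (11) to block $i$ with $l=2i+6$, and let $\mathcal A$ be the product of the resulting families. The block sizes are independent. A Poisson variable $n$ with mean $\theta$ satisfies $\mathbb Ee^{xn}\le e^{2x\theta}$ for $0\le x\le1$. Therefore

$$\ln\mathbb E|\mathcal A|\le2s_0+\sum_{i\ge0}2^{i+2}s_0(2i+7)2^{-2i-6}+m\sum_{i\ge0}(2i+6)^22^{-i/q}\le4s_0+C_0q^3m .$$

Since $4s_0=0.02M$, this proves (12). □

## D Proof of Proposition 1

Let $T$ attain $n=\dim(8t)$, and assume $n\ge1$. By the Varshamov–Gilbert bound, there are at least $e^{n/8}$ sign vectors $\varepsilon$ on $T$ with pairwise Hamming distance at least $n/4$. The functions $\Phi\varepsilon/n$ are then at pairwise distance at least $4t$.

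Their $k$-term approximations are at pairwise distance at least $2t$ and have norm at most $B+t$. By comparing volumes, a space of dimension at most $k$ contains at most $(2+B/t)^k\le(3B/t)^k$ such points. There are at most $D^k$ choices of features. Hence $e^{n/8}\le(3DB/t)^k$. □

## E Proof of Corollary 2

Write $f=\mathbb E[\alpha(h)\phi_h]$ with $\mathbb E\,\alpha(h)^2=\|f\|_{\mathcal H}^2$. For the sampled features $\phi_j=\phi_{h_j}$, put $w_j=\alpha(h_j)/D$. Then

$$\mathbb E\,D\|w\|_2^2=\|f\|_{\mathcal H}^2,\qquad \mathbb E\,\Phi w=f,\qquad \mathbb E\|\Phi w-f\|_N^2\le\frac{B^2\|f\|_{\mathcal H}^2}D .$$

We have $Loss(\hat w)\le\hat F_\mu\le\frac\mu2D\|w\|_2^2+Loss(w)$. Expand the loss around $f$ using smoothness and take expectations. The linear term has mean zero, which gives the first claim.

Integrating the tail bound of Theorem 3 gives $\mathbb E\|\hat w\|_0\le C(1+\mathbb E\hat d(\mu/\beta))$. The map $X\mapsto\operatorname{tr}X(X+sI)^{-1}$ is concave on positive semidefinite matrices, so $\mathbb E\hat d(s)\le d(s)$. □

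## F Proof of Proposition 2

Condition on the past and on the new feature, but not on its penalty. Write its penalty as $\lambda c$, and the absolute partial derivative of the loss along it as $\lambda x$. The feature enters only if $c<x$. In that case one coordinate step, and hence the fully corrective step, lowers the weighted objective by at least $\lambda^2(x-c)^2/(2\gamma)$.

We have $\Pr(c<x)=1-\exp(-x^q/D^2)$. If $x<1$, this is at most $D^{-2}$. If $x\ge1$, we use $\Pr(c<2^{-1/q}x)\ge\frac12\Pr(c<x)$ and $1-2^{-1/q}\ge1/(2q)$ to get

$$\mathbb E(x-c)_+^2\ge\frac{\Pr(c<x)}{8q^2}.$$

The probability of entering is therefore at most $D^{-2}$ plus $16q^2\gamma/\lambda^2$ times the expected descent. The total descent is at most $Loss(0)$. Summing over the $D$ steps proves the claim. □
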